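\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\xtok}{\texttt{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\FFN}{\mathrm{FFN}}
\newcommand{\Exc}{\mathcal{E}}

\title{Planning and Aborting in Sublinear Dimension:\\
Tight Size Bounds for Transformer Path-Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer that plans on a fixed graph has to keep the graph in its weights.
\citet{feng} showed that, on any directed acyclic graph with $n$ nodes, one layer
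with two heads, embedding size $O(n)$ and feed-forward width $O(n)$ can choose
valid next nodes and abort after invalid transitions. We show that both sizes can
be sublinear at once: the same architecture gives the same guarantee with
embedding size and feed-forward width $O(n\log\log n/\log n)$. With a second
layer, embedding size $O(n/\log n)$ and $O(n^2/\log n)$ parameters suffice. This
parameter count is optimal among all constant-depth softmax Transformers with
polynomially bounded weights. The main tool is an isolation lemma for set
intersections, which uses a low-rank cost to reduce the description of a valid
next node from $\log n$ bits to $O(\log\log n)$ bits. We also close the gap between
the known bounds $\Omega(n/\log^2 n)$ and $O(n)$ on the width of the
invalid-transition detector: the answer is $\Theta(n/\log n)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A reliable planner needs two abilities. It should propose steps that lead to the
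goal, and it should notice when the step just taken was illegal. Path-finding in
a fixed directed acyclic graph (DAG), proposed as a model of Transformer planning
in ALPINE~\citep{alpine}, makes both abilities precise. The graph is not part of
the prompt, so the size of the model limits the graphs on which it can plan.

\citet{feng} proved that a one-layer, two-head Transformer can have both
abilities on any DAG with $n$ nodes. Their model has embedding size $d=4n+8$ and
feed-forward width $r=2n$. They also proved that a feed-forward network (FFN)
which detects invalid transitions from one-hot inputs needs width
$\Omega(n/\log^2 n)$. This leaves a factor $\log^2 n$ for the detector, and it
does not address the embedding size or the size of the whole model. We therefore
ask:

{\em How small can a Transformer be if it must choose valid next nodes and detect
invalid transitions on a given DAG, and which mechanism attains that size?}

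The hard part is choosing the next node. Detection is a table with one bit for
each pair of nodes, whereas a table of next nodes has $\log n$ bits for each pair.
The earlier constructions avoid the second table by scoring every node for
adjacency and reachability. Proposition~\ref{prop:rank} in Section~\ref{sec:rank}
shows that this mechanism forces $d=\Omega(n)$. In Section~\ref{sec:construction}
we replace it with one that isolates a single valid node.
Section~\ref{sec:lower} gives the lower bounds, and Table~\ref{tab:results}
compares the constructions.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lcccc}
\toprule
 & Layers & Embedding size $d$ & FFN width $r$ & Parameters\\
\midrule
\citet[Theorem 2]{feng} & 1 & $O(n)$ & $O(n)$ & $O(n^2)$\\[2pt]
Theorem~\ref{thm:main}(a) & 1 & $O\big(\frac{n\log\log n}{\log n}\big)$
 & $O\big(\frac{n\log\log n}{\log n}\big)$
 & $O\big(\frac{n^2\log\log n}{\log n}\big)$\\[3pt]
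Theorem~\ref{thm:main}(b) & 1 & $O(n)$ & $O(n/\log n)$ & $O(n^2)$\\[2pt]
Theorem~\ref{thm:main}(c) & 2 & $O(n/\log n)$ & $O(n)$ & $O(n^2/\log n)$\\
\bottomrule
\end{tabular}
\caption{Two-head Transformers that plan and abort on an arbitrary $n$-node DAG.
By Theorem~\ref{thm:lower}, the last parameter count is optimal at constant depth
with polynomially bounded weights.}
\label{tab:results}
\end{table}

We make three contributions. First, we improve both size bounds of
\citet[Theorem 2]{feng} by a factor $\log n/\log\log n$, with the same
architecture and guarantee. Second, we show that the optimal number of
polynomially bounded parameters is $\Theta(n^2/\log n)$ at every fixed depth of
at least two. Third, we show that the optimal detector width is
$\Theta(n/\log n)$, with no restriction on the weights. For one layer, our bounds
on the parameter count match on random DAGs and differ by a factor $\log\log n$
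in the worst case.

\section{Related Work}

The closest work is \citet{feng}, whose task, architecture and positional
attention heads we adopt. Their construction extends that of \citet{alpine},
which also has linear embedding size. We know of no smaller construction for this
task on general DAGs. \citet{ma} use linear embedding size for a different task,
the simulation of depth-first search.

A second line of work studies how many facts a Transformer can
store~\citep{nichani,garcia}. Its constructions use a number of parameters that is
nearly linear in the number of facts. Treating the next node of each pair as a
separate fact gives about $n^2$ facts, so these results do not give $o(n^2)$
parameters. We instead use that all the answers come from just two Boolean
matrices.

Our detector rests on a known decomposition. Every $n\times n$ Boolean matrix is a
linear combination of $O(n/\log n)$ equality matrices, also called fat matchings
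or blocky matrices~\citep{pr,ay}. \citet{spiky} study a weighted version, spiky
rank, and bound it for sparse matrices. Lemma~\ref{lem:lookup} restates these
facts in the form we need, and we claim no novelty for it. Their comparison of
spiky rank with ReLU networks loses a logarithmic factor, so it too gives only
$\Omega(n/\log^2 n)$ units. We follow the usual method of counting activation
patterns~\citep{bartlett}, but apply it directly to the $n^2$ node pairs.

Finally, a valid next node is a witness of a Boolean matrix product, and sampling
is a standard way to find witnesses~\citep{seidel}. The proof of our isolation
lemma combines three further known ideas: containers determined by small
fingerprints~\citep{kw}, random sign sketches~\citep{ams}, and isolation by
hashing~\citep{vv}. To our knowledge, the lemma itself and its use in a
Transformer are new.

\section{Model and Task}
\label{sec:setting}

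\subsection{Transformer Architecture}

We use the architecture of \citet{feng}, which has no layer normalisation. Each
position starts with the sum of a token embedding and a positional embedding in
$\mathbb R^d$. A layer first adds the output of causal multi-head softmax
attention to this residual stream. With $H$ heads, each head has size $d_k=d/H$,
scores are divided by $\sqrt{d_k}$, and the concatenated head outputs are
multiplied by $W^A\in\mathbb R^{d\times d}$. The layer then applies
\[
x\mapsto x+\FFN(x),\qquad \FFN(x)=\ReLU(xW_1+b_1)W_2+b_2,
\qquad W_1\in\mathbb R^{d\times r},
\]
at every position. After $L$ layers, an unembedding matrix $W^U$ turns the vector
at the last position into logits, and the next token is drawn from their softmax.
In our task the vocabulary size and the context length are $\Theta(n)$. For fixed
$L$, the model therefore has $\Theta\big(d(n+d+r)\big)$ parameters, including the
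embeddings. We also call the parameters \emph{weights}.

\subsection{Path-Planning Task}

Let $G=(V,E)$ be a DAG with $V=[n]=\{1,\dots,n\}$ and adjacency matrix $A$. The
tokens are the nodes, an end-of-line token and the abort token \xtok. Let $A_i$ be
the set of out-neighbours of $i$, and let $R_t$ be the set of nodes that can reach
$t$, including $t$. We call the elements of $A_i\cap R_t$ the \emph{witnesses} of
the pair $(i,t)$. They are the valid next nodes at $i$ for the target $t$.

An input ``$s\ t\ s\ u_1\dots u_k$'' is \emph{admissible} if $s\in R_t$, $k\ge1$,
$u_k\ne t$, and $(u_0,\dots,u_{k-1})$ is a path in $G$, where $u_0=s$. Its length
is at most $n+3$. Write $p=u_{k-1}$ and $i=u_k$. A Transformer
\emph{$\varepsilon$-solves} $G$ if, on every admissible input, with probability at
least $1-\varepsilon$ its next token is
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item \xtok, when $(p,i)\notin E$;
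\item a witness of $(i,t)$, when $(p,i)\in E$ and a witness exists.
\end{enumerate}
This is exactly the guarantee of \citet[Theorem 2]{feng}. Throughout, $n$ is
sufficiently large, $\log$ has base two, and $\ell=\lceil\log n\rceil$. Implied
constants are absolute unless a statement fixes other quantities.

\section{Theory of Planning and Detection in Sublinear Dimension}
\label{sec:theory}

\subsection{Ranking All Valid Nodes First Is Too Expensive}
\label{sec:rank}

In case (ii), the construction of \citet{feng} gives every witness a larger logit
than every other node. No Transformer with this property can have sublinear
embedding size on all DAGs.

\begin{proposition}
\label{prop:rank}
There is a DAG on $n$ nodes with the following property. If a Transformer, of any
depth and width, gives every witness a larger logit than every non-witness node on
all admissible inputs in case (ii), then $d=\Omega(n)$.
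\end{proposition}

\begin{proof}
Let $m=\lfloor(n-3)/2\rfloor$. By \citet{afr}, there is an $m\times m$ sign matrix
such that every real matrix with those signs has rank $\Omega(m)$. Index its rows
and columns by disjoint node sets $I$ and $U$, and add the edge $i\to u$ for each
positive entry. Add nodes $s,t,u^*$ and edges $s\to i$, $i\to u^*$, $u\to t$ and
$u^*\to t$ for all $i\in I$ and $u\in U$. Any remaining node is isolated. On the
input ``$s\ t\ s\ i$'', let $z_u(i)$ be the logit of $u$, and choose $\theta_i$
strictly between the logits of the witnesses and those of the other nodes. The
matrix $(z_u(i)-\theta_i)_{i\in I,u\in U}$ has the given signs and rank at most
$d+1$.
\end{proof}

A smaller model must therefore use the freedom in clause (ii), which is satisfied
even if most witnesses are never generated.

\subsection{Isolating One Valid Node with a Low-Rank Cost}
\label{sec:construction}

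\begin{theorem}
\label{thm:main}
Let $G$ be a DAG on $n$ nodes and let $0<\varepsilon<1/2$. For each of the
following sizes, there is a $2$-head Transformer that $\varepsilon$-solves $G$ and
whose weights have absolute value at most $n^{O(1)}\log(1/\varepsilon)$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item one layer, with $d$ and $r$ both $O(n\log\log n/\log n)$;
\item one layer, with $d=O(n)$ and $r=O(n/\log n)$;
\item two layers, with $d=O(n/\log n)$ and $r=O(n)$, and hence $O(n^2/\log n)$
parameters.
\end{enumerate}
\end{theorem}

The two heads bring the embeddings of $p$ and $t$ to the last position. From
there, $O(n/\ell)$ ReLU units can look up any one-bit function of two nodes. One
such lookup detects invalid transitions, which gives part (b).

For parts (a) and (c), call a pair $(i,t)$ \emph{light} if it has at least one and
at most $\ell^2$ witnesses. A single set of $O(n/\ell)$ nodes contains a witness
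for every pair with more than $\ell^2$ witnesses, and these nodes can be tested
one by one. The light pairs are handled by the following lemma.

\begin{lemma}[Isolation]
\label{lem:isolation}
Let $(A_i)_{i\in V}$ and $(R_t)_{t\in V}$ be arbitrary subsets of $V$. There exist
\begin{itemize}[itemsep=1pt]
\item a cost $\kappa_{it}(v)=\langle x_i,\xi_v\rangle+\langle y_t,\eta_v\rangle$,
where the vectors have dimension $O(n/\ell)$ and integer entries of absolute value
$n^{O(1)}$,
\item a colouring $\chi:V\to[\ell^{12}]$ and a set $\Theta_0$ of four integers of
absolute value $n^{O(1)}$, and
\item a set $\Exc$ of at most $161n^2/\ell^2$ light pairs,
\end{itemize}
such that every light pair $(i,t)\notin\Exc$ has a witness $w=w(i,t)$ and a
threshold $\theta(i,t)\in\Theta_0$ with
\begin{equation}
\{v\in V:\ \chi(v)=\chi(w),\ \kappa_{it}(v)\le\theta(i,t)\}=\{w\}.
\label{eq:isolate}
\end{equation}
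\end{lemma}

The pairs in $\Exc$ are few enough to store their answers explicitly. For any
other light pair, $w$ is the cheapest node of its colour. The cost passes linearly
from the embeddings to the logits, so the FFN has to supply only the colour. That
takes $O(\log\log n)$ one-bit lookups, which gives part (a).

In part (c) the colour is not stored. The first FFN finds the candidate of each
colour, and the second checks whether that candidate is a witness. The check for
one colour reads only the columns of that colour in the adjacency and reachability
tables. All colours together therefore cost as much as two full lookups, up to a
constant factor. Appendices~\ref{app:compile}--\ref{app:main} give the proofs.

\begin{remark}[Observed reachability]
The proof uses no property of the sets $R_t$. Theorem~\ref{thm:main} thus also
holds when witnesses are defined by the observed reachability of \citet{alpine}.
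\end{remark}

The experiments of \citet{feng} use the random DAG $G(n,q)$, in which each edge
$i\to j$ with $i<j$ is present independently with probability $q$. On these graphs
one layer needs no $\log\log n$ factor.

\begin{proposition}
\label{prop:random}
Fix $q\in(0,1)$. With probability $1-o(1)$ over $G=G(n,q)$,
Theorem~\ref{thm:main}(a) holds with $d$ and $r$ both $O(n/\log n)$.
\end{proposition}

\subsection{How Small Can the Transformer and the Detector Be?}
\label{sec:lower}

The first lower bound concerns the whole model. It allows any number of heads and
any attention pattern, and it does not assume that detection happens in the FFN.

\begin{theorem}
\label{thm:lower}
Fix $L\ge1$, $c>0$, $\varepsilon\in(0,1/2)$ and $q\in(0,1)$. With probability
$1-o(1)$ over $G=G(n,q)$, every $L$-layer Transformer with weights in $[-n^c,n^c]$
that $\varepsilon$-solves $G$ satisfies
\[
d\,(n+d+r)=\Omega(n^2/\log n).
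\]
In particular, it has $\Omega(n^2/\log n)$ parameters, and $d=\Omega(n/\log n)$ if
$r=O(n)$.
\end{theorem}

Thus Theorem~\ref{thm:main}(c) and Proposition~\ref{prop:random} are optimal up to
constant factors, both in parameter count and in embedding size at width $O(n)$.
Theorem~\ref{thm:main}(a) is optimal in the same sense up to $O(\log\log n)$.

The second bound concerns the detector class of \citet[Theorem 3]{feng}. A
\emph{detector} for $G$ is a ReLU network with one hidden layer, arbitrary real
weights and one-hot input $e_p\oplus e_i\oplus e_t$, whose scalar output is
positive exactly when $(p,i)\notin E$. Let $r^*(n)$ be the least width at which
every $n$-node DAG has a detector.

\begin{theorem}
\label{thm:detector}
$\displaystyle
\Big(\frac14-o(1)\Big)\frac{n}{\log n}\le r^*(n)\le\big(3+o(1)\big)\frac{n}{\log n}.$
\end{theorem}

Both lower bounds are counting arguments (Appendix~\ref{app:lower}). The earlier
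proof pays one logarithm to bound the VC dimension and another to pass from VC
dimension to a number of graphs. We pay only one, because the activation pattern
of a unit is determined by an ordering of $2n$ numbers.

\section{Conclusion}

A Transformer can plan and abort on any DAG with far fewer coordinates than nodes.
It does so by combining a low-rank cost with a small amount of information that
singles out one valid next node. This gives the optimal parameter count
$\Theta(n^2/\log n)$ with two layers, and the detector has optimal width
$\Theta(n/\log n)$. We do not know whether the factor $\log\log n$ is needed for
one layer in the worst case. Our results are asymptotic statements about
expressiveness. They use graph-dependent embeddings and large constants, and they
do not say that training finds these mechanisms.

\appendix
\section{Theoretical Analysis}

Appendix~\ref{app:compile} reduces the task to a feed-forward computation on three
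nodes, and Appendix~\ref{app:lookup} provides table lookups.
Appendix~\ref{app:isolation} proves Lemma~\ref{lem:isolation}.
Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and
Proposition~\ref{prop:random}, and Appendix~\ref{app:lower} proves
Theorems~\ref{thm:lower} and~\ref{thm:detector}.

\subsection{From Feed-Forward Networks to Transformers}
\label{app:compile}

A \emph{network} of dimension $m=O(n)$, width $r=O(n)$ and depth $L\le2$ consists
of a feature map $\phi:V\to\mathbb Z^m$, a sequence of $L$ maps $x\mapsto
x+\FFN(x)$ of width $r$ on $\mathbb R^{4m}$, and a linear map from
$\mathbb R^{4m}$ to the $n+2$ logits. All features and weights are integers of
absolute value $n^{O(1)}$. On input $(p,i,t)$ the initial state is
\[
\phi(p)\oplus\phi(i)\oplus\phi(t)\oplus 0_m .
\]
We call the last $m$ coordinates \emph{registers}. The network is \emph{correct}
if, whenever clause (i) or (ii) applies to $(p,i,t)$, every token of maximum logit
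is allowed by that clause.

We always include a constant feature. A first-layer unit whose input is
$a(i)+b(t)$ or $a(p)+b(i)$, for polynomially bounded integer functions $a$ and $b$,
needs just two features. Any integer combination of units can be written to one
register, and the logits can read all features and registers.

\begin{lemma}
\label{lem:compile}
A correct network of dimension $m$, width $r$ and depth $L$ yields an $L$-layer,
$2$-head Transformer with $d=4m+4$ and width $r$ that $\varepsilon$-solves $G$.
Its weights have absolute value at most $n^{O(1)}\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
\textbf{Embedding.}
The first $4m$ coordinates hold the state of the network. Node $v$ is embedded as
$0_m\oplus\phi(v)\oplus0_m\oplus0_m\oplus0_4$. Position $\nu$ adds
$(1,\nu,\nu^2,0)$ in the last four coordinates.

\textbf{Heads.}
We use the quadratic positional scores of \citet{feng}. Both heads have key
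$(\mu^2,\mu)$ at position $\mu$. Their queries at position $\nu$ are
$\lambda\sqrt{d_k}\,(-1,4)$ and $\lambda\sqrt{d_k}\,(-1,2\nu-2)$, where
$\lambda>0$. Unused coordinates are zero. Up to terms independent of $\mu$, the
scores are $-\lambda(\mu-2)^2$ and $-\lambda(\mu-\nu+1)^2$. At the last position,
the heads thus put all but at most $(n+3)e^{-\lambda}$ of their weight on the
positions of $t$ and $p$, respectively. Each value map copies the second block,
which fits because $d_k=2m+2$. The matrix $W^A$ writes the two outputs to the third
and first blocks, respectively.

\textbf{Feed-forward layers.}
The FFNs and the unembedding are those of the network, and they ignore the last
four coordinates. If $L=2$, the second attention sublayer has output zero.

\textbf{Finite attention scores.}
After attention, the state at the last position is within $n^{O(1)}e^{-\lambda}$ of
the initial state of the network in maximum norm. The remaining maps are
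$n^{O(1)}$-Lipschitz. Some $\lambda=O(\log n)$ therefore makes every logit accurate
to within $1/4$. The logits of the network are integers, so in the Transformer each
disallowed token is at least $1/2$ below the maximum. Multiplying $W^U$ by
$2\ln((n+2)/\varepsilon)$ makes the total probability of these tokens at most
$\varepsilon$.
\end{proof}

\subsection{Table Lookups}
\label{app:lookup}

For an integer $z$ and numbers $0\le c\le\Lambda$, three units compute a weighted
equality test:
\begin{equation}
c\,\ind[z=0]=\ReLU(\Lambda z+c)-2\,\ReLU(\Lambda z)+\ReLU(\Lambda z-c).
\label{eq:tent}
\end{equation}
The next lemma follows \citet{pr} and \citet{ay} in parts (a) and (b), and
\citet{spiky} in part (c). We include a proof because we need a rectangular
version and an explicit constant. Here a \emph{unit} is a function
$\ReLU(a(x)+b(y))$ with $a,b$ integer-valued and of absolute value $n^{O(1)}$.

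\begin{lemma}
\label{lem:lookup}
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Let $Y\subseteq V$, let $f:V\times Y\to\{0,1\}$, and let $\omega\ge1$ be an
integer. Put $K=\lceil|Y|/\omega\rceil+2^{\omega+1}\ell$. There are functions
$a_h,b_h$ with values in $\{-1,\dots,n\}$ such that
$f(x,y)=\sum_{h=1}^K\ind[a_h(x)=b_h(y)]$.
\item Every $f:V\times V\to\{0,1\}$ is a combination of $(3+o(1))n/\log n$ units.
\item Every $f:V\times V\to\{0,\dots,n\}$ with at most $\tau^2$ nonzero values,
where $\tau\ge1$ is an integer, is a combination of at most $6\tau$ units.
\end{enumerate}
In (b) and (c) the coefficients are $1$ or $-2$.
\end{lemma}

\begin{proof}
(a) Split $Y$ into $\lceil|Y|/\omega\rceil$ blocks $Y_1,Y_2,\dots$ of size at most
$\omega$. For each $h\in[K]$ and each block $Y_j$, draw an independent uniform
pattern $\pi_{hj}\in\{0,1\}^{Y_j}$. Fix $x$ and process the blocks in order. Assign
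to block $j$ the first unused index $h$ for which $\pi_{hj}$ equals $f(x,\cdot)$ on
$Y_j$. At least $2^{\omega+1}\ell$ indices are unused, and the set of unused
indices depends only on the patterns of earlier blocks. So this step fails with
probability at most $(1-2^{-\omega})^{2^{\omega+1}\ell}\le e^{-2\ell}<n^{-2}$.
Fix patterns for which no step fails for any $x$.

Let $a_h(x)=j$ if $x$ assigns $h$ to block $j$, and $a_h(x)=0$ if $x$ does not use
$h$. For $y\in Y_j$, let $b_h(y)=j$ if $\pi_{hj}(y)=1$, and $b_h(y)=-1$ otherwise.
For $y\in Y_j$, only the index that $x$ assigns to block $j$ can contribute to the
sum, and it contributes $f(x,y)$.

(b) Use (a) with $Y=V$ and $\omega=\ell-3\lceil\log\ell\rceil$. Then
$2^{\omega+1}\ell=O(n/\ell^2)$, so $K=(1+o(1))n/\log n$. Apply \eqref{eq:tent} to
each term.

(c) At most $\tau$ rows $x_0$ have more than $\tau$ nonzero entries. Each of them
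is given by one term $f(x_0,y)\ind[x=x_0]$. The other rows are given by the $\tau$
terms $c_h(x)\ind[a_h(x)=y]$, where $a_h(x)$ and $c_h(x)$ are the column and the
value of the $h$th nonzero entry in row $x$. We set $a_h(x)=c_h(x)=0$ if there is
no such entry or if the row was already treated. Apply \eqref{eq:tent} with
$\Lambda=n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:isolation}}
\label{app:isolation}

Call $f:V\times V\to\mathbb Q$ \emph{thin} if $Df(x,v)=\langle\alpha_x,\beta_v\rangle$
for a positive integer $D\le n^{O(1)}$ and integer vectors of dimension $O(n/\ell)$
with entries of absolute value $n^{O(1)}$. We first enlarge given sets $X_x$ to
containers $C_x$, so that a thin function separates $X_x$ from the complement of
$C_x$. The containers meet certain test sets in few points on average.

\begin{lemma}[Containers]
\label{lem:container}
Let $\Delta\ge\ell^2$, and let $(Y_j)_{j\in J}$ be an indexed family of subsets of
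$V$ with $|J|\le3n\Delta/\ell^2$. For each $x\in V$, let $X_x\subseteq V$, and let
$J_x\subseteq J$ have size at most $2n$. Then there are sets
$P_x\subseteq X_x\subseteq C_x\subseteq V$ and thin functions $f\ge0$ and $\pi$
such that, for all $x,v\in V$:
\begin{enumerate}[label=(C\arabic*),itemsep=1pt,leftmargin=*]
\item $\sum_{j\in J_x:\ Y_j\cap P_x=\emptyset}|Y_j\cap C_x|\le80\Delta n$;
\item $f(x,v)\le3$ if $v\in X_x$, and $f(x,v)\ge39$ if $v\notin C_x$;
\item $|\pi(x,v)-\ind[v\in P_x]|\le1/30$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The sets.}
Fix $x$, start with $P_x=\emptyset$, and let
\[
F_x(v)=|\{j\in J_x:\ Y_j\cap P_x=\emptyset,\ v\in Y_j\}|.
\]
While some $v\in X_x$ has $F_x(v)\ge\Delta$, add it to $P_x$ and update $F_x$. Each
step makes $P_x$ meet $Y_j$ for at least $\Delta$ new indices $j\in J_x$. At the
end, $|P_x|\le2n/\Delta\le2n/\ell^2$, and $F_x<\Delta$ on $X_x$. Put
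$C_x=\{v:F_x(v)\le80\Delta\}$, which contains $X_x$. The sum in (C1) equals
$\sum_{v\in C_x}F_x(v)\le80\Delta n$.

\textbf{The function $f$.}
Draw one sample $T\subseteq J$, shared by all $x$, that contains each index
independently with probability $3\ell/\Delta$. Define
\[
3\ell\,f(x,v)=\sum_{j\in T}\ind[j\in J_x,\ Y_j\cap P_x=\emptyset]\cdot\ind[v\in Y_j].
\]
The right side is an inner product of dimension $|T|$, and $|T|\le18n/\ell$ with
probability at least $1/2$. For fixed $x$ and $v$ it is a binomial variable $Z$
with mean $\mu=3\ell F_x(v)/\Delta$. We have
$\mathbb E e^{Z}\le e^{(e-1)\mu}\le e^{2\mu}$ and
$\mathbb E e^{-Z}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$. By Markov's inequality,
$\mu/2-3\ell\le Z\le2\mu+3\ell$ except with probability at most $2e^{-3\ell}$. Since
$2n^2e^{-3\ell}<1/2$, some $T$ of size at most $18n/\ell$ gives
\[
\frac{F_x(v)}{2\Delta}-1\le f(x,v)\le\frac{2F_x(v)}{\Delta}+1
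\qquad\text{for all }x,v.
\]
This implies (C2).

\textbf{The function $\pi$.}
Let $m=\lceil10800n/\ell\rceil$. Draw independent uniform vectors
$\sigma_v\in\{-1,1\}^m$ and define
$m\,\pi(x,v)=\langle\sum_{u\in P_x}\sigma_u,\sigma_v\rangle$. Given $\sigma_v$, the
quantity $m(\pi(x,v)-\ind[v\in P_x])$ is a sum of at most $2mn/\ell^2$ independent
uniform signs. By Hoeffding's inequality, its absolute value exceeds $m/30$ with
probability at most $2\exp(-m\ell^2/(3600n))\le2e^{-3\ell}$. A union bound gives a
choice that satisfies (C3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolation}]
We apply Lemma~\ref{lem:container} to the sets $A_i$ and then to the sets $R_t$.
The containers of the first round, split by colour, are test sets in the second.

\textbf{Containers for adjacency.}
Apply Lemma~\ref{lem:container} with $\Delta=\ell^2$, $X_i=A_i$, the test sets
$(R_t)_{t\in V}$ and $J_i=J=V$. We obtain $P_i\subseteq A_i\subseteq C_i$ and thin
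functions $f,\pi$. Call $(i,t)$ \emph{covered} if $P_i\cap R_t\ne\emptyset$. Put
$Z_{it}=P_i$ for covered pairs and $Z_{it}=C_i$ otherwise. Every light pair has a
witness in $Z_{it}$. Fix one and call it $w(i,t)$. Note that
\begin{equation}
w(i,t)\in P_i\iff(i,t)\text{ is covered}.
\label{eq:covered}
\end{equation}
A covered light pair has $|Z_{it}\cap R_t|\le|A_i\cap R_t|\le\ell^2$. Using (C1)
for the uncovered pairs, we get
$\sum_{(i,t)\text{ light}}|Z_{it}\cap R_t|\le81\ell^2n^2$.

\textbf{First colouring.}
Draw $\chi_1:V\to[\ell^4]$ uniformly. For a light pair, let
\[
Y_{it}=\{v\in Z_{it}:\chi_1(v)=\chi_1(w(i,t))\},
\]
and call the pair \emph{regular} if
\begin{equation}
Y_{it}\cap R_t=\{w(i,t)\}.
\label{eq:regular}
\end{equation}
Each other element of $Z_{it}\cap R_t$ has the colour of $w(i,t)$ with probability
$\ell^{-4}$. We can therefore fix $\chi_1$ so that at most $81n^2/\ell^2$ light
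pairs are not regular.

\textbf{Containers for reachability.}
For each $i$, form $2\ell^4+1$ indexed test sets, which we say \emph{belong to} $i$:
the set $P_i$, and the sets $P_i\cap\chi_1^{-1}(c)$ and $C_i\cap\chi_1^{-1}(c)$ for
$c\in[\ell^4]$. There are at most $3n\ell^4$ indices in all, and $Y_{it}$ is one of
the sets that belong to $i$. Let $J_t$ contain the index of $Y_{it}$ for each
regular pair $(i,t)$, and the index of $P_i$ for each uncovered pair $(i,t)$. Then
$|J_t|\le2n$. Apply Lemma~\ref{lem:container} with $\Delta=\ell^6$ and $X_t=R_t$.
We obtain $P'_t\subseteq R_t\subseteq C'_t$ and thin functions $f',\pi'$.

\textbf{The cost.}
Define
\[
\kappa_{it}(v)=f(i,v)+f'(t,v)-20\pi(i,v)-10\pi'(t,v).
\]
Fix a regular pair $(i,t)$ and write $w=w(i,t)$. Let
$\rho(v)=20\cdot\ind[v\in P_i]+10\cdot\ind[v\in P'_t]$. By (C3),
\begin{equation}
\big|\kappa_{it}(v)-\big(f(i,v)+f'(t,v)-\rho(v)\big)\big|\le1.
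\label{eq:approx}
\end{equation}
Set $\theta(i,t)=7-\rho(w)\in\{7,-3,-13,-23\}$. Since $w\in A_i\cap R_t$, property
(C2) gives $\kappa_{it}(w)\le\theta(i,t)$.

\textbf{Counting rivals.}
A \emph{rival} of the pair is a node $v\ne w$ with $\chi_1(v)=\chi_1(w)$ and
$\kappa_{it}(v)\le\theta(i,t)$. By \eqref{eq:approx}, a rival satisfies
\[
0\le f(i,v)+f'(t,v)\le8+\rho(v)-\rho(w)\le38.
\]
Hence $v\in C_i\cap C'_t$ by (C2). Also $\rho(v)\ge\rho(w)$, because both are
multiples of $10$. If the pair is covered, then $\rho(w)\ge20$ by
\eqref{eq:covered}, so $v\in P_i$. Thus $v\in Z_{it}$ whether or not the pair is
covered, and so $v\in Y_{it}$. By \eqref{eq:regular}, $v\notin R_t$, and in
particular $v\notin P'_t$. There are two cases.
\begin{itemize}[itemsep=1pt]
\item Suppose $w\notin P'_t$. By \eqref{eq:regular} and $P'_t\subseteq R_t$, the set
$Y_{it}$ is disjoint from $P'_t$. It contains $v$, and its index is in $J_t$.
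\item Suppose $w\in P'_t$. Since $v\notin P'_t$, the inequality $\rho(v)\ge\rho(w)$
forces $v\in P_i$ and $w\notin P_i$. By \eqref{eq:covered} the pair is uncovered. So
$P_i$ is disjoint from $R_t\supseteq P'_t$, and its index is in $J_t$.
\end{itemize}
In both cases $v$ lies in $C'_t$ and in a test set that belongs to $i$, is indexed
in $J_t$ and is disjoint from $P'_t$. For fixed $t$, different values of $i$ use
different indices. By (C1), the regular pairs with target $t$ have at most
$80\ell^6n$ rivals in total, counted with multiplicity. Summing over $t$ gives at
most $80\ell^6n^2$.

\textbf{Second colouring.}
Draw $\chi_2:V\to[\ell^8]$ uniformly. The expected number of regular pairs with a
rival $v$ such that $\chi_2(v)=\chi_2(w(i,t))$ is at most $80n^2/\ell^2$. Fix a
$\chi_2$ that meets this bound. Let $\Exc$ consist of these pairs and the light
pairs that are not regular, so $|\Exc|\le161n^2/\ell^2$. With
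$\chi=(\chi_1,\chi_2)$, viewed as a map to $[\ell^{12}]$, every light pair outside
$\Exc$ satisfies \eqref{eq:isolate}. Finally, multiply $\kappa$ and the thresholds
by the product of the four denominators of $f,\pi,f',\pi'$. Concatenating the
vectors of $f$ and $\pi$, and those of $f'$ and $\pi'$, with the appropriate
integer factors, puts $\kappa$ in the required form.
\end{proof}

\subsection{Constructions and Proof of Theorem~\ref{thm:main}}
\label{app:main}

All constructions share a last step, which adds the detector and repairs a few
pairs.

\begin{lemma}
\label{lem:assemble}
Let $S\subseteq V$ have size $O(n/\ell)$, and let $\Exc$ be a set of
$O(n^2/\ell^2)$ pairs that have witnesses. Call a pair \emph{ordinary} if it has a
witness, has no witness in $S$, and is not in $\Exc$. Suppose that a network
computes node scores $z^0_v(i,t)$ whose maximisers are witnesses for every ordinary
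pair. Then there is a correct network of the same depth whose dimension and width
are larger by $O(n/\ell)$.
\end{lemma}

\begin{proof}
Let $e(i,t)=\ind[(i,t)\in\Exc]$. Let $u(i,t)\in[n]$ be a witness for
$(i,t)\in\Exc$, and let $u(i,t)=0$ otherwise. The first FFN writes the following to
new registers:
\begin{itemize}[itemsep=1pt]
\item $A_{(p,i)}$, by Lemma~\ref{lem:lookup}(b);
\item $e(i,t)$ and $u(i,t)$, by Lemma~\ref{lem:lookup}(c) with $\tau=O(n/\ell)$;
\item $\ind[v\in A_i\cap R_t]=\ReLU(\ind[v\in A_i]+\ind[v\in R_t]-1)$ for each
$v\in S$.
\end{itemize}
This takes $O(n/\ell)$ units, features and registers. Define
\begin{align*}
z^1_v&=z^0_v+\Gamma_1\big(2v\,u(i,t)-v^2e(i,t)\big),&
z_{\xtok}&=\Gamma_3\big(1-2A_{(p,i)}\big),\\
z_v&=z^1_v+\Gamma_2\,\ind[v\in S\cap A_i\cap R_t],&
z_{\mathrm{eol}}&=-\Gamma_3,
\end{align*}
and use $z$ as the logits. Here $\Gamma_1>2\max|z^0_v|$, $\Gamma_2>2\max|z^1_v|$ and
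$\Gamma_3>\max|z_v|$ are integers of size $n^{O(1)}$, with the maxima taken over all
nodes $v$ and all inputs.

If $(p,i)\notin E$, then \xtok\ is the unique maximiser. Otherwise all maximisers
are nodes. Suppose that $(i,t)$ has a witness. If it has one in $S$, the choice of
$\Gamma_2$ puts every maximiser in $S\cap A_i\cap R_t$. If it has none in $S$ and
lies in $\Exc$, then $z_v=z^0_v+\Gamma_1(u^2-(v-u)^2)$ with $u=u(i,t)$, so $u$ is
the unique maximiser. In the remaining case the pair is ordinary and $z_v=z^0_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:compile} and~\ref{lem:assemble}, it suffices to choose $S$ and
$\Exc$ and to compute suitable scores $z^0$.

\textbf{Part (b).}
Take $S=\Exc=\emptyset$, and use the indicator vectors of $A_i$ and $R_t$ as
features. The scores $z^0_v=\ind[v\in A_i]+\ind[v\in R_t]$ are linear in the
features. They need dimension $O(n)$ and no units.

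\textbf{Common setup for (a) and (c).}
Put each node in $S$ independently with probability $3/\ell$. A pair with more than
$\ell^2$ witnesses has none in $S$ with probability at most $e^{-3\ell}$, and
$|S|\le6n/\ell$ with probability at least $1/2$. We can thus fix a set $S$ of size
at most $6n/\ell$ that contains a witness of every such pair. Take $\kappa$, $\chi$,
$\Theta_0$ and $\Exc$ from Lemma~\ref{lem:isolation}. Every ordinary pair is light
and lies outside $\Exc$, so it satisfies \eqref{eq:isolate}. Include the vectors
$x_i$ and $y_t$ among the features. Each $\kappa_{it}(v)$ is then a linear function
of the state. Fix an integer $\Gamma>2\max|\kappa_{it}(v)|$ of size $n^{O(1)}$.

\textbf{Part (a).}
Let $c(i,t)=\chi(w(i,t))$ for ordinary pairs, and $c(i,t)=1$ otherwise. This
integer has $O(\log\ell)$ binary digits. Applying Lemma~\ref{lem:lookup}(b) to each
digit, one FFN writes $c(i,t)$ to a register with $O(n\log\ell/\ell)$ units and
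features. Writing $c=c(i,t)$, set
\[
z^0_v=\Gamma\big(2c\,\chi(v)-\chi(v)^2\big)-\kappa_{it}(v)
     =\Gamma\big(c^2-(\chi(v)-c)^2\big)-\kappa_{it}(v).
\]
The first expression is linear in the state. The second shows that a maximiser has
colour $c$ and has the least cost in that colour. For an ordinary pair it is
$w(i,t)$, by \eqref{eq:isolate}.

\textbf{Part (c): the tables.}
Let $V_c=\chi^{-1}(c)$ for $c\in[\ell^{12}]$. Apply Lemma~\ref{lem:lookup}(a) with
$Y=V_c$ and $\omega=\lfloor\ell/2\rfloor$ to the tables $\ind[v\in A_i]$ and
$\ind[v\in R_t]$. This gives disjoint index sets $I_c$ such that
\begin{equation}
\ind[v\in A_i]+\ind[v\in R_t]=\sum_{h\in I_c}\ind[a_h=b_h(v)]
\qquad(v\in V_c),
\label{eq:verify}
\end{equation}
where each $a_h$ is a function of $i$ alone or of $t$ alone. The total number of
indices is
\[
\sum_c|I_c|=O\big(n/\ell+\ell^{13}\sqrt n\big)=O(n/\ell).
\]
Include every $a_h$ among the features. Extend $\theta(i,t)$ to all pairs by
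arbitrary values in $\Theta_0$.

\textbf{Part (c): the first FFN.}
Since $\kappa$ is integer-valued, for $\theta\in\Theta_0$ and $v\in V$ we have
\[
\gamma_{\theta v}:=\ind[\kappa_{it}(v)\le\theta]
=\ReLU(\theta-\kappa_{it}(v)+1)-\ReLU(\theta-\kappa_{it}(v)).
\]
These $8n$ units need no new features. The FFN does not store their outputs
separately. It writes only the $O(n/\ell)$ sums
\[
N_{\theta c}=\sum_{v\in V_c}\gamma_{\theta v},
\qquad
B_{\theta h}=\sum_{v\in V_c}\gamma_{\theta v}\,b_h(v)\quad(h\in I_c).
\]
It also writes $\theta(i,t)$, by applying Lemma~\ref{lem:lookup}(b) to the
indicator of each of its four values.

\textbf{Part (c): the second FFN.}
Let $M=4n^2$. For $\theta\in\Theta_0$ and $h\in I_c$, the integer
\[
\zeta_{\theta h}=(B_{\theta h}-a_h)+M(N_{\theta c}-1)+M^2\big(\theta-\theta(i,t)\big)
\]
is a linear function of the state. We have $|B_{\theta h}-a_h|\le n^2+n<M$, and the
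sum of the first two terms is less than $Mn\le M^2$ in absolute value. So
$\zeta_{\theta h}=0$ exactly when all three terms vanish. By \eqref{eq:tent},
$O(n/\ell)$ units write the registers
\[
T_c=\sum_{\theta\in\Theta_0}\sum_{h\in I_c}\ind[\zeta_{\theta h}=0]
\qquad(c\in[\ell^{12}]).
\]
If $V_c$ contains exactly one node $v$ with $\kappa_{it}(v)\le\theta(i,t)$, then
\eqref{eq:verify} gives $T_c=\ind[v\in A_i]+\ind[v\in R_t]$. Otherwise $T_c=0$. Thus
$T_c\le2$, and $T_c=2$ implies that $V_c$ has a unique cheapest node, which is a
witness.

\textbf{Part (c): the output.}
Set $z^0_v=\Gamma\,T_{\chi(v)}-\kappa_{it}(v)$. For an ordinary pair,
\eqref{eq:isolate} shows that $T_c=2$ for the colour $c$ of $w(i,t)$. Hence every
maximiser $v$ has $T_{\chi(v)}=2$ and is cheapest in its colour, so it is a witness.
The network has depth two, dimension $O(n/\ell)$ and width $O(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
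Nodes $u,v$ with $v-u\ge K$ are joined by a path of length two except with
probability at most $(1-q^2)^{K-1}$. For some $K=O(\log n)$, depending on $q$, it
follows that with probability $1-o(1)$
\begin{equation}
\text{all nodes $u,v$ with $v-u\ge K$ are joined by a path of length two.}
\label{eq:event}
\end{equation}
On this event, each $i\le n-K$ has an out-neighbour $o(i)<i+K$. It is a witness of
$(i,t)$ for all $t\ge i+2K$. Set $o(i)=0$ for the other nodes, and use $o$ as a
feature. Let $S=\emptyset$, and let $\Exc$ consist of the pairs that have a witness
and satisfy $t<i+2K$. Every pair with a witness has $t>i$, so $|\Exc|\le2Kn$. Apply
Lemmas~\ref{lem:assemble} and~\ref{lem:compile} to the scores
$z^0_v=2v\,o(i)-v^2$.
\end{proof}

\subsection{Lower Bounds on Transformer Size and FFN Width}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof may depend on $L,c,\varepsilon,q$. Let
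$m=\lfloor n/2\rfloor$ and $P=\delta n^2/\log n$, where $\delta\in(0,1)$ is chosen
below. Call an $L$-layer Transformer \emph{small} if its weights lie in
$[-n^c,n^c]$ and $d(n+d+r)\le P$.

\emph{Step 1: the model determines a subgraph.}
For $1\le p<i\le m$, consider the input ``$p\ n\ p\ i$''. The \emph{table} of a
Transformer records, for each of these inputs, whether the probability of \xtok\ is
below $1/2$. On the event \eqref{eq:event}, both $p$ and $i$ reach $n$. The input is
then admissible, and $(i,n)$ has a witness. If the Transformer $\varepsilon$-solves
$G$, the probability of \xtok\ is at most $\varepsilon$ for edges $(p,i)$ and at
least $1-\varepsilon$ for non-edges. Its table is therefore the edge set of $G$ on
$[m]$.

\emph{Step 2: rounding the weights.}
A small Transformer has $d,r,H\le n^2$, and $O(P)$ of its weights affect inputs of
length four. On such an input, the output probabilities are obtained from the
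weights in $O(L)$ stages. Each stage consists of sums, matrix products, scalings by
$d_k^{-1/2}$, ReLUs or masked softmaxes of arrays with $n^{O(1)}$ entries. ReLU and
softmax are $O(1)$-Lipschitz in maximum norm. By induction over the stages, every
entry has absolute value $n^{O(1)}$ and is an $n^{O(1)}$-Lipschitz function of the
weights on the given cube. So there is a constant $c'$ such that rounding all
weights towards zero to multiples of $n^{-c'}$ changes each probability by less
than $1/2-\varepsilon$. For the Transformer of Step 1, rounding does not change the
table.

\emph{Step 3: counting.}
There are $n^{O(1)}$ choices of $(d,r,H)$ and $n^{O(1)}$ choices for each rounded
weight. Rounded small Transformers thus have at most
$n^{O(P)}=2^{O(\delta n^2)}$ different tables. The edge set of $G(n,q)$ on $[m]$
equals a given table with probability at most
$\max\{q,1-q\}^{\binom m2}=2^{-\Omega(n^2)}$. For a small enough constant $\delta$,
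the probability that \eqref{eq:event} holds and some small Transformer
$\varepsilon$-solves $G$ is $o(1)$. Since \eqref{eq:event} fails with probability
$o(1)$, the bound on $d(n+d+r)$ follows. If $r=O(n)$, then either $d>n$ or
$n+d+r=O(n)$, and in both cases $d=\Omega(n/\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detector}]
With one-hot inputs, a unit can receive any function $a(p)+b(i)$. By
Lemma~\ref{lem:lookup}(b), width $(3+o(1))n/\log n$ suffices to compute
$1-2A_{(p,i)}$, which proves the upper bound.

For the lower bound, let $r=r^*(n)$. We may assume $r\le n/\log n$. Fix the target,
as in \citet{feng}. Absorbing the biases and the magnitudes of the output weights
into the first layer, we can write any detector as
\[
F(p,i)=\beta+\sum_{h=1}^r\sigma_h\,\ReLU\big(a_h(p)-b_h(i)\big),
\qquad\sigma_h\in\{-1,1\}.
\]

\emph{Step 1: activation patterns.}
List the $2n$ numbers $a_h(p)$ and $b_h(i)$ in increasing order, placing values of
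$a_h$ first in ties. Unit $h$ has positive input at $(p,i)$ exactly when $b_h(i)$
precedes $a_h(p)$. There are thus at most $(2\cdot(2n)!)^r\le(2n)^{2nr}$ choices of
all signs $\sigma_h$ and all activation patterns.

\emph{Step 2: labellings for a fixed choice.}
Once these are fixed, each $F(p,i)$ is a fixed linear form in the $D=2nr+1\le n^2$
variables $\beta$, $a_h(p)$ and $b_h(i)$. Homogeneous halfspaces in $\mathbb R^D$
have VC dimension $D$. By the Sauer--Shelah lemma, the set $\{(p,i):F(p,i)>0\}$
takes at most $(en^2/D)^D$ values. This bound increases with $D$ for $D\le n^2$, and
$D=O(n^2/\log n)$. Its logarithm is therefore $O(n^2\log\log n/\log n)=o(n^2)$.

\emph{Conclusion.}
The $2^{\binom n2}$ DAGs whose edges respect the order $1,\dots,n$ have different
sets of non-edges. Hence
\[
\binom n2\le2nr\log(2n)+o(n^2),
\]
which gives $r\ge(1/4-o(1))\,n/\log n$.
\end{proof}

\end{document}
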